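# Back and Forth Between Two Birds: An Adequacy–Fluency Sweep Has Θ(K⁴) Supports in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Shayegh and Kazemi (2026) set the adequacy–fluency balance of a machine translation meta-evaluation by reweighting its $K$ systems with maximum effective sample size (ESS). They then compare scorers across a sweep of the target balance. We determine how complicated such a sweep can be. Over the targets with $\mathrm{ESS}\ge K-D$, where $1\le D\le K$, the optimal weights have $\Theta(D^4)$ different supports in the worst case, whatever the value of $K$. For large $D$, two fixed scorers can change places $\Omega(D^4)$ times on these targets, and never more than $O(D^4\log^*D)$ times. Every exact description of a full sweep by intervals of constant support therefore needs $\Omega(K^4)$ intervals on some pools. We match this up to logarithmic factors with an algorithm in a unit-cost algebraic model. The lower bounds are unconditional. They use constructed pools and scorers, with very small score margins.

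## 1 Introduction

Meta-evaluation ranks automatic translation metrics, called *scorers*, by their agreement with human judgments on a pool of translation systems. Human judgments mix adequacy and fluency, which are in tension (Flamich et al., 2025). The composition of the pool affects which of the two a scorer is rewarded for following (Shayegh et al., 2025).

Shayegh and Kazemi (2026) turn this dependence into a parameter $\beta$, the share of adequacy in the two marginal variances. For each target $\beta$, they compute the most uniform system weights that attain it. Their exact algorithm searches through *supports*, the sets of systems with positive weight, and may examine exponentially many.

The parameter is meant to be swept. Those authors plot scorer performance against $\beta$ over the targets with $\mathrm{ESS}\ge K-1$, and on one dataset the curves cross repeatedly. They also suggest calibrating $\beta$ by moving it until the desired scorers come out ahead. This raises two questions. How far could a better algorithm reduce the cost of an exact sweep? And how often can the verdict between two scorers change while ESS stays high?

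One might expect systems to drop out one at a time as the target becomes more extreme, which would give about $K$ supports. We show that the worst case has order $K^4$. This order is reached for large pools even if ESS must stay above $0.99K$, and at targets where the optimal weighting is unique.

In summary, we: (1) bound the number of supports and of rank reversals in terms of the ESS loss alone; (2) construct pools that attain the support bound up to a constant factor and the reversal bound up to an iterated logarithm; and (3) deduce that the optimal exponent for tracing a sweep exactly, with unit-cost algebraic operations, is four.

## 2 Background and Related Work

### 2.1 Reweighted Meta-Evaluation

We use the setting of Shayegh and Kazemi (2026). A *pool* consists of $K\ge2$ distinct points $x_k=(a_k,f_k)$, the adequacy and fluency scores of the systems. The human score of system $k$ is $a_k+f_k$. For a target $\beta$, the reweighting problem is

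$$
\min_w\ \|w\|^2\quad\text{s.t.}\quad w\ge0,\quad \mathbf 1^\top w=1,\quad (1-\beta)\operatorname{Var}_w(a)=\beta\operatorname{Var}_w(f). \tag{$\mathcal P$}
$$

Its solutions maximize $\mathrm{ESS}(w)=1/\|w\|^2$. A target is *reachable* if some feasible $w$ has at least two positive entries.

**Weighted SPA.** Soft pairwise accuracy (SPA; Thompson et al., 2024) compares the paired-permutation $p$-values $p^H_{kl}$ of the humans with those of a scorer $m$. Its weighted form is

$$
\mathrm{SPA}(m;w)=1-\frac{\sum_{k<l}w_kw_l\,|p^H_{kl}-p^m_{kl}|}{\sum_{k<l}w_kw_l}.
$$

**Known guarantees.** Shayegh and Kazemi show that the reachable targets form an interval whose endpoints are attained by pairs of systems. They prove that each support carries at most five stationary points. They also give an *exit certificate* for global optimality, consisting of the Karush–Kuhn–Tucker (KKT) conditions and convexity of the Lagrangian. These guarantees do not limit the number of supports along a sweep, for which we know of no earlier bound beyond $2^K$.

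### 2.2 Solution Paths

Solution paths can be exponentially long for support vector machines (Gärtner et al., 2012) and for the Lasso (Mairal and Yu, 2012). Those examples let the dimension grow. Here the systems lie in a plane, the objective is fixed, and the parameter enters one quadratic constraint.

We borrow the general idea of making each layer of a construction replay the previous one. It appears in those papers, in deformed products of polytopes (Amenta and Ziegler, 1999), and in depth separations for neural networks (Telgarsky, 2016). Our main contribution is to fit four layers into $(\mathcal P)$ with linearly many systems. The upper bounds use standard tools from discrete geometry.

## 3 Approach

### 3.1 The Complexity of a Sweep

The *$D$-window* of a pool is the set of reachable targets whose optimal ESS is at least $K-D$. Its *supports* are the supports of all optimal weightings for these targets. The $K$-window is the full sweep.

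A scorer is *better* than another at a target if it has strictly higher SPA under every optimal weighting. Two scorers have *$r$ reversals* in a window if the better one alternates along some targets $\beta_0<\dots<\beta_r$ in it.

We write $z_+=\max(z,0)$, and $\log^*$ for the iterated logarithm.

### 3.2 The Shape of Optimal Weights

Let $V$ be the five-dimensional space of polynomials spanned by $1,a,f,a^2,f^2$. Optimal weights have the truncated linear form familiar from survey calibration (Deville and Särndal, 1992).

**Proposition 1.** *If $w$ solves $(\mathcal P)$, then there is $\theta\in V$ with $w_k=\theta(x_k)_+$ for all $k$.*

*Proof.* Every nonnegative vector with the same weighted sums of $1,a,f,a^2,f^2$ as $w$ is feasible. So $w$ minimizes $\|w\|^2$ subject to nonnegativity and five linear equations. The KKT conditions of this linearly constrained problem give the claim. ∎

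A small ESS loss also restricts which systems can be dropped. Let $I_D$ be the set of indices $k$ for which some $p\in V$ satisfies

$$
p(x_k)\ge1\qquad\text{and}\qquad\sum_l\min\{p(x_l)^2,1\}\le D.
$$

The next statement is a fixed-dimension form of the heavy-coordinate theorem of Clarkson et al. (2019). We include a short proof.

**Proposition 2.** *For $D\ge1$, we have $|I_D|\le30D$.*

*Proof.* Suppose $|I_D|>30D$. For each $k\in I_D$, take a witness $p_k$ and scale it down so that $p_k(x_k)=1$. Choose six distinct indices of $I_D$ uniformly at random. The sum of $\min\{p_k(x_l)^2,1\}$ over their 30 ordered pairs has expectation at most $30(D-1)/(|I_D|-1)<1$.

For some choice, the $6\times6$ matrix $(p_k(x_l))$ is therefore at Frobenius distance less than one from the identity. It is invertible, contradicting $\dim V=5$. ∎

**Theorem 1 (Upper bounds).** *For every pool and every $D\ge1$, the $D$-window has $O(D^4)$ supports. Any two scorers have $O(D^4(1+\log^*D))$ reversals in it. The constants are absolute.* (Proof in Appendix A.1.)

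This count allows every $\theta\in V$, which has four degrees of freedom up to scale. A sweep has only one. We show next that it can nevertheless attain the same order.

### 3.3 A Local Model

By Proposition 1, a support is cut out by a conic $\theta=0$. Our pools consist of a *base* of systems that keep positive weight, together with *probes* clustered near four *sites* on such a conic. A very small movement of the conic switches probes on and off. We first describe the limiting equations for this movement.

For $\delta>0$, associate with the sites the vectors

$$
\nu_1=(1,0,\delta),\quad \nu_2=(1,0,-\delta),\quad \nu_3=(0,1,1),\quad \nu_4=(0,1,-1).
$$

A probe $k$ has a site $i(k)$, a real *slope* $b_k$, a real *offset* $o_k$, and a *label* $\chi_k\in\{-1,0,1\}$. Given a $3\times3$ matrix $H$ and a *forcing* $\pi(\tau)\in\mathbb R^3$, a *state* at time $\tau$ is a vector $\omega\in\mathbb R^3$ such that

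$$
H\omega+\sum_k(\ell_k)_+\,\nu_{i(k)}=\pi(\tau),\qquad \ell_k=\nu_{i(k)}^\top\omega+b_k\tau-o_k. \tag{1}
$$

Probe $k$ is *active* if $\ell_k>0$. The *readout* is $\sum_k\chi_k(\ell_k)_+$. Time will become the target balance, and the readout will become the SPA gap between two scorers.

A *run* of even length $r$ is a sequence of $r$ states at increasing times such that:

- no $\ell_k$ vanishes at any of the states;
- the $r$ sets of active probes are distinct;
- the readouts have signs $+,-,\dots,+,-$.

We use models of the form

$$
H=\begin{pmatrix}P&-\delta^2&0\\-\delta^2&-Q&0\\0&0&R\end{pmatrix},\qquad \pi(\tau)=\tau^2(\lambda,1,0), \tag{2}
$$

where $P,Q,R,\lambda$ depend on $\delta$. Call such a family *$n$-stiff* if these four functions are continuous at $\delta=0$, and there satisfy $P,Q,R\ge30n$ and $\lambda>0$.

**Theorem 2 (Long runs).** *Let $n\ge2$ be even, and take any $n$-stiff family. For all sufficiently small $\delta>0$, some set of $13n-5$ probes has a run of length $n^4$.* (Proof in Appendix A.2.)

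Subtracting from a parabola the maximum of $n$ of its tangent lines leaves $n$ arcs of the same shape. Probes can perform this subtraction, because each adds one convex kink. We do it three times, starting from a readout that alternates over $n$ states.

The obstacle is feedback. Each active probe changes the linear system in (1), so later copies of an arc would normally differ from earlier ones. In the outermost layer we prevent this by switching one probe off whenever another is switched on. In the next layer we use sites 1 and 2, which nearly coincide and are only weakly coupled to sites 3 and 4. The remaining feedback can be computed exactly.

### 3.4 From the Model to a Pool

**Theorem 3 (Realization).** *There is an absolute constant $C_0$ such that, for every even $n\ge2$ and every $K\ge C_0n$, some $n$-stiff family has the following property for all sufficiently small $\delta>0$. Every run of length $r$ with $13n-5$ probes yields a pool of $K$ systems, two scorers, and reachable targets $\beta_1<\dots<\beta_r$ for which:*

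*(a) each target has a unique optimal weighting, which has $\mathrm{ESS}\ge K-24n$ and passes the exit certificate;*

*(b) the $r$ supports are distinct;*

*(c) the better scorer alternates.*

(Proof in Appendix A.3.)

## 4 Main Results

**Theorem 4 (Worst-case sweep).** *For all $K\ge2$ and $1\le D\le K$, the largest number of supports in the $D$-window of a pool of $K$ systems is $\Theta(D^4)$. Once $D$ exceeds an absolute constant, the largest number of reversals between two scorers is $\Omega(D^4)$ and $O(D^4\log^*D)$. All constants are independent of $K$.*

*Proof.* The upper bounds are Theorem 1. Let $n$ be the largest even integer not exceeding $D/\max(24,C_0)$. If $n\ge2$, Theorems 2 and 3 give $n^4$ supports and $n^4-1$ reversals. Otherwise $D$ is bounded, and the support of the uniform weighting suffices. ∎

With $D=1$, the window in which Shayegh and Kazemi compare scorers, Theorem 1 bounds the reversals of any pair by an absolute constant. A threshold on $\mathrm{ESS}/K$ gives no such bound. For each fixed $\eta\in(0,1)$, the condition $\mathrm{ESS}\ge(1-\eta)K$ still allows $\Omega(\eta^4K^4)$ reversals when $K$ is large.

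To *trace* a sweep is to partition the reachable targets into intervals, possibly single points, and to specify for each a support that is optimal throughout it. A support may be specified as $\{k:\theta(x_k)>0\}$ for some $\theta\in V$.

**Theorem 5 (Cost of tracing).** *Every algorithm that traces sweeps outputs $\Omega(K^4)$ intervals on some pool of $K$ systems. Every sweep can be traced in $O(K^4\log K\log^*K)$ steps, if real arithmetic and operations on semialgebraic sets of bounded description size have unit cost.* (Proof in Appendix A.4.)

## 5 Conclusion

We determined the worst-case number of supports in an adequacy–fluency sweep: it is the fourth power of the ESS loss, up to a constant factor. The same exponent governs rank reversals and the cost of exact tracing. The exponential support search can thus be replaced by a nearly quartic computation covering all targets, and no exact tracing method has a smaller exponent.

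## Limitations

Our pools are worst-case constructions, and $C_0$ is far larger than the size of a WMT pool. The two scorers are artificial, the targets are closely spaced, and the SPA gaps are very small. We make no claim about statistically significant reversals or about sweeps on a coarse grid. The lower bound concerns a whole sweep and does not apply to solving a single target. For reversals, a factor of $\log^*D$ remains between our bounds.

## A Proofs

### A.1 Proof of Theorem 1

We use four standard facts.

- **(F1)** Any $m\ge1$ hyperplanes through the origin of $\mathbb R^5$ form at most $2\sum_{i=0}^4\binom{m-1}{i}$ open cells (Cover, 1965).
- **(F2)** The subdivision of a four-dimensional simplex by $m\ge1$ hyperplanes can be refined into $O(m^4)$ relatively open simplices. The subdivision and its refinement can be computed in $O(m^4)$ steps (Edelsbrunner et al., 1986; Matoušek, 2002).
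- **(F3)** A subset of $\mathbb R$ defined by a first-order formula of bounded size, with polynomials of bounded degree and arbitrary real coefficients, has a bounded number of components (Basu et al., 2006).
- **(F4)** Fix $s$. A sequence over $N\ge2$ symbols with no equal neighbours, and with no subsequence of length $s$ alternating between two symbols, has length $O(N\log^*N)$ (Szemerédi, 1974).

**[Reduction to $I_D$]** Put $I=I_D$. For $\theta\in V$, define $v=v(\theta)$ by $v_k=\theta(x_k)_+$ for $k\in I$ and $v_k=\theta(x_k)$ otherwise. Then $\min\{(1-\theta(x_k))^2,1\}\le(1-v_k)^2$ for every $k$. Taking $p=1-\theta$ in the definition of $I_D$ gives

$$
\|\mathbf 1-v(\theta)\|^2\le D\quad\Longrightarrow\quad \theta(x_k)>0\ \text{ for all }k\notin I. \tag{3}
$$

Now let $w$ be optimal for a target in the $D$-window, and put $v=w/\|w\|^2$. Then

$$
\mathbf 1^\top v=\|v\|^2=\mathrm{ESS}(w),\qquad \|\mathbf 1-v\|^2=K-\mathrm{ESS}(w)\le D.
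$$

By Proposition 1, some $\theta$ satisfies $v_k=\theta(x_k)_+$ for all $k$. The same termwise inequality shows that $\theta$ is positive outside $I$, so $v=v(\theta)$.

**[Supports]** The support of $w$ is determined by $\{k\in I:\theta(x_k)>0\}$. Subtracting a small positive constant from $\theta$ preserves this set and removes all zero values. Proposition 2 and (F1) leave $O(D^4)$ possibilities.

**[Reversals]** Identify $V$ with $\mathbb R^5$. Apply (F2) to the 32 facets of its $\ell_1$ unit ball and the hyperplanes $\theta(x_k)=0$, $k\in I$. The cones over the resulting simplices cover $V\setminus\{0\}$. There are $O(D^4)$ of them, and $v(\theta)$ is linear on each.

The SPA gap between two scorers has the sign of a fixed quadratic form $G$ in the weights. A *symbol* is a pair consisting of a cone and a sign in $\{+,0,-\}$. Its *value* at $\beta$ is the minimum of $\|\mathbf 1-v\|^2$ over those $v=v(\theta)$, with $\theta$ in the cone, for which:

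- $\|\mathbf 1-v\|^2\le D$ and $\mathbf 1^\top v=\|v\|^2>0$;
- $v/\mathbf 1^\top v$ satisfies the variance equation in $(\mathcal P)$;
- $G(v)$ has the given sign.

The value is $+\infty$ if no minimum is attained.

By (3), each such $v$ normalizes to a feasible weighting, whose ESS is $K-\|\mathbf 1-v\|^2$. Every optimum in the window arises this way. At a target in the window, every symbol of least value therefore contains an optimal weighting.

Order the symbols, and assign to each target the first symbol of least value. Along a sequence of reversals, consecutive symbols have opposite signs, so they differ.

On a cone, every sum over systems or pairs of systems above is a polynomial of degree at most two in five variables. The comparison between the values of two symbols is thus a formula of bounded size in $\beta$. By (F3), two symbols can alternate only boundedly often. Now (F4) gives the claim. ∎

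### A.2 Proof of Theorem 2

Write $\omega=(X,Y,Z)$ and $z_i=\nu_i^\top\omega$. Let $y_i$ be the sum of $(\ell_k)_+$ over the probes at site $i$. Labels and slopes are zero unless specified.

Steps 1 and 2 build a run of length $n^3$ for the matrix

$$
H'=H+n\sum_{i=1}^4\nu_i\nu_i^\top=H+2n\operatorname{diag}(1,1,1+\delta^2).
$$

Denote its diagonal by $(P_\delta,-Q_\delta,R_\delta)$. In these two steps, $P,Q,R$ mean the values of $P_\delta,Q_\delta,R_\delta$ at $\delta=0$. All three are at least $28n$.

**[Step 1: length $n^2$ at sites 3 and 4]** Consider the two equations

$$
-QY+y_3+y_4=t^2-y^0,\qquad RZ+y_3-y_4=st-y^0, \tag{4}
$$

with time $t$, where $z_3=Y+Z$ and $z_4=Y-Z$. Here $s>0$ is arbitrary, and the constant $y^0$ is chosen below.

If $z_4=y_4=0$, then (4) says that $(z_3,y_3)$ equals

$$
\big(z(t),y(t)\big)=\left(\frac{2(st-t^2)}{Q+R},\ \frac{Qst+Rt^2}{Q+R}-y^0\right).
$$

For $t<s/2$, both $z(t)$ and $dy/dz=(Qs+2Rt)/(2s-4t)$ are strictly increasing. This curve is therefore the graph of a strictly convex function. Its slope equals $i$ at

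$$
t_i=\frac{s(2i-Q)}{2R+4i}<\frac s2,\qquad i=0,\dots,n.
$$

Choose $y^0$ so that $y(t_0)=0$. For $i=1,\dots,n$, put a probe at site 3 whose offset is the $z$-coordinate where the tangents of slopes $i-1$ and $i$ meet. As a function of $z_3$, the quantity $y_3$ is then the maximum of these $n+1$ tangents. Near $z(t_i)$, exactly $i$ of these probes are active, and

$$
y_3=y(t_i)+i\Delta,\qquad \Delta=z_3-z(t_i).
$$

In this neighbourhood, (4) is equivalent to

$$
\begin{aligned}
(2i-Q)\Delta-Qz_4+2y_4&=2(t^2-t_i^2),\\
(2i+R)\Delta-Rz_4-2y_4&=2s(t-t_i).
\end{aligned} \tag{5}
$$

Eliminating $\Delta$ and using the formula for $t_i$ gives

$$
(R+2i)(t-t_i)^2=-\big[QR+i(Q-R)\big]z_4+(4i+R-Q)y_4. \tag{6}
$$

Take a small $\zeta>0$. At site 4, put one probe with offset $-4n\zeta$ and label $+1$. For each $l=1,\dots,n-1$, add two probes with offset $(2l-1-4n)\zeta$ and label $(-1)^l$. At the value

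$$
z_4=\left(2l+\tfrac12-4n\right)\zeta,\qquad l=0,\dots,n-1, \tag{7}
$$

exactly $2l+1$ of these probes are active, and the readout is $(-1)^l\zeta/2$.

The quantity $y_4$ is a $2n$-Lipschitz function of $z_4$, and $0\le y_4\le2n|z_4|$ at the values (7). Since $Q,R\ge20n$,

$$
QR+i(Q-R)\ge0.95\,QR,\qquad 2n\,|4i+R-Q|\le0.12\,QR.
$$

The right side of (6) is therefore positive at the values (7), and strictly decreasing in $l$.

For each $i=1,\dots,n$ and each $l$, take the root $t<t_i$ of (6), and determine $\Delta$ from the second equation of (5). These times increase with $l$. As $\zeta\to0$, they tend to $t_i$, and $\Delta\to0$. For small $\zeta$ we thus obtain $n^2$ solutions of (4) that form a run. By choosing first $s$ and then $\zeta$ small, we can place all its times in any given neighbourhood of zero.

**[Step 2: $n$ copies using sites 1 and 2]** Call the time variable $\sigma$, and put

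$$
\sigma_j=-\frac1{P+2j},\qquad j=0,\dots,n.
$$

These numbers increase and satisfy $2\sigma_{j-1}\sigma_j=\sigma_j-\sigma_{j-1}$. Keep the probes of Step 1. For $i=1,\dots,n$, add one probe at each of sites 1 and 2, with offsets

$$
-\frac{\sigma_{i-1}\sigma_i}{\delta^2}\mp\frac{s(\sigma_i-\sigma_{i-1})}{2\delta},
$$

using the upper sign at site 1. Use the matrix $H'$ and the forcing

$$
\sigma^2(\lambda,1,0)+\left(\frac{2\sigma-\sigma_0}{\delta^2},\ -y^0,\ s(\sigma-\sigma_0)-y^0\right). \tag{8}
$$

Suppose that exactly the first $j$ new probes are active at each of sites 1 and 2. The sums of offsets telescope:

$$
y_1+y_2=2jX+\frac{\sigma_j-\sigma_0}{\delta^2},\qquad \delta(y_1-y_2)=2j\delta^2Z+s(\sigma_j-\sigma_0).
$$

With $\hat X=\delta^2X$, the state equations become

$$
\begin{aligned}
(P_\delta+2j)\hat X-\delta^4Y&=\delta^2\lambda\sigma^2+2\sigma-\sigma_j,\\
-Q_\delta Y+y_3+y_4&=\sigma^2+\hat X-y^0,\\
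(R_\delta+2j\delta^2)Z+y_3-y_4&=s(\sigma-\sigma_j)-y^0.
\end{aligned} \tag{9}
$$

At $\delta=0$, the first equation gives $\hat X=\sigma_j^2-2\sigma\sigma_j$. For every $j$, the other two are then exactly (4), with $t=\sigma-\sigma_j$.

We check the assumed active set. For the $i$th new probe at either site, $\delta^2\ell$ tends to $\hat X+\sigma_{i-1}\sigma_i$ as $\delta\to0$. At $\sigma=\sigma_j$ this equals $\sigma_{i-1}\sigma_i-\sigma_j^2$, which is positive for $i\le j$ and negative for $i>j$. Confine the run of Step 1 to an interval around zero so short that these signs persist and its translates by the $\sigma_j$ are disjoint.

Fix $j\in\{1,\dots,n\}$ and one state of that run. With its active set fixed, (9) is linear in $(\hat X,Y,Z)$, with coefficients continuous at $\delta=0$. At $\delta=0$ its matrix is block triangular. One block is $P+2j$. The other is $\operatorname{diag}(-Q,R)$ plus a matrix of norm at most $6n$. Both are invertible.

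The solution and all its strict signs therefore persist for small $\delta>0$. Different values of $j$ have different active sets, so concatenation gives a run of length $n^3$.

**[Step 3: $n$ further copies]** Fix such a $\delta$. The forcing (8) has the form $\sigma^2(\lambda,1,0)+\sigma u+u'$. Put $\mu=\frac12(\lambda,\lambda,1,1)$, which is positive. Since the $\nu_i$ span $\mathbb R^3$, there are numbers $\phi_i$ such that

$$
(\lambda,1,0)=\sum_i\mu_i\nu_i,\qquad u=-2\sum_i\mu_i\phi_i\nu_i.
$$

All probes so far have slope zero. For any $\alpha>0$, multiplying $\sigma,u,\phi$ by $\alpha$, and the states, offsets and $u'$ by $\alpha^2$, preserves the run. We may thus assume that $|\phi_i|\le\frac18$, and that $|\sigma|\le\frac18$ and $|z_i|<\mu_i/4$ throughout the run.

Define

$$
T_i(\tau)=\max_{1\le j\le n}\big[\tau^2-(\tau-j-\phi_i)^2\big].
$$

This function is piecewise linear, and its slope jumps by 2 at each $\tau_{ij}=j+\frac12+\phi_i$ with $1\le j<n$. Hence

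$$
T_i(\tau)=A_i(\tau)+\sum_{j=1}^{n-1}|\tau-\tau_{ij}|
$$

for an affine function $A_i$. At each site $i$, add $2n-1$ probes, whose values $\ell$ are

$$
z_i\pm\mu_i(\tau-\tau_{ij})\quad(1\le j<n)\qquad\text{and}\qquad z_i+\mu_iA_i(\tau)+M.
$$

Take a state $\omega$ of the old run at time $\sigma$, and put $\tau=j+\sigma$ with $1\le j\le n$. Every breakpoint is at distance at least $\frac14$ from $\tau$. So exactly one probe of each new pair is active, and these choices determine $j$. Choose $M$ so large that the last probe at each site is active in all these cases.

The new probes at site $i$ then contribute

$$
nz_i+\mu_i\big[\tau^2-(\sigma-\phi_i)^2\big]+M
$$

to $y_i$. The terms $nz_i$ turn $H$ into $H'$. By the old state equation, the left side of (1), with matrix $H$ and all probes included, equals

$$
\sigma^2\sum_i\mu_i\nu_i+\sigma u+u'+\sum_i\Big(\mu_i\big[\tau^2-(\sigma-\phi_i)^2\big]+M\Big)\nu_i=\tau^2(\lambda,1,0)+u'',
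$$

where $u''$ depends on neither $j$ nor $\sigma$. Subtract $H^{-1}u''$ from all states, and adjust the offsets so that every $\ell_k$ is unchanged. This removes $u''$ and gives a run of length $n^4$ for (2).

The number of probes is $n+(2n-1)+2n+4(2n-1)=13n-5$. ∎

### A.3 Proof of Theorem 3

We allow systems to coincide until the end of Step 4.

**[Step 1: an optimality test]** For an affine function $g=g_0+g_aa+g_ff$, define the operator

$$
\nabla_g=-\tfrac12g_0\,(a\,\partial_a+f\,\partial_f)-\tfrac12g_a\,\partial_a+\tfrac12g_f\,\partial_f .
$$

Let $\theta\in V$ have quadratic part $-ca^2+f^2$, with $c>0$. Put $u_k=\theta(x_k)_+$ and $U=\sum_ku_k$. Suppose that

$$
\sum_ku_k\,\nabla_g\theta(x_k)=0\ \text{ for all affine }g,\qquad\text{and}\qquad U>2c\sum_ka_k^2. \tag{10}
$$

We claim that $w=u/U$ is the unique optimum for $\beta=1/(1+c)$.

Write $\theta=h-c(a-\bar a)^2+(f-\bar f)^2$. The equations for $g=a$ and $g=f$ say that $\bar a$ and $\bar f$ are the $w$-weighted means. The equation for $g=1$ then gives $c\operatorname{Var}_w(a)=\operatorname{Var}_w(f)$. So $w$ is feasible.

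If $w+\xi$ is also feasible, subtracting the two variance equations gives

$$
\sum_k\xi_k\theta(x_k)=-c(\xi^\top a)^2+(\xi^\top f)^2\ge-c\|a\|^2\|\xi\|^2.
$$

Wherever $\theta(x_k)\le0$, we have $\xi_k\ge0$. Thus $\xi^\top u\ge\sum_k\xi_k\theta(x_k)$, and

$$
\|w+\xi\|^2-\|w\|^2\ge\left(1-\frac{2c\|a\|^2}{U}\right)\|\xi\|^2.
$$

This proves the claim.

The exit certificate also holds. Give the constraint $(1-\beta)\operatorname{Var}_w(a)-\beta\operatorname{Var}_w(f)=0$ the multiplier $1/(\beta U)$. Up to a multiple of $\mathbf 1$, the Lagrangian of $\frac12\|w\|^2$ has gradient $(u_k-\theta(x_k))/U$. This is zero on the support and nonnegative off it. Its Hessian $I+\frac2U(ff^\top-c\,aa^\top)$ is positive definite by (10).

**[Step 2: the base]** Define

$$
\theta_0=1-a^2+f^2,\qquad a_\delta=\sqrt{1+8\delta^2},\qquad \kappa=\tfrac12(3-a_\delta),
$$

$$
d=(a-a_\delta)(a+3)=a^2+2\kappa a-3a_\delta.
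$$

The four sites are the common zeros of $\theta_0$ and $d$:

$$
q_{1,2}=(a_\delta,\pm\sqrt8\,\delta),\qquad q_{3,4}=(-3,\pm\sqrt8).
$$

Define $L>0$ by $K=48L^2n+22n+(13n-5)$. Taking $C_0$ large makes $L$ exceed any required absolute constant. The base consists of four groups.

| Number of systems | Value of $a$ | Value of $\theta_0$ |
|---|---|---|
| $48L^2n$ | $0$ | $1$ |
| $2n$ | $L\rho_1$ | $h_1$ |
| $16n$ | $L\rho_2$ | $h_2$ |
| $4n$ | $0$ | $h_3$ |

The first group lies at the origin. Each other group is split equally between $f=\pm\sqrt{\theta_0-1+a^2}$, so functions odd in $f$ sum to zero over the base.

Let $\langle\cdot\rangle$ denote the sum over the base divided by $n$, and put $E=\langle\theta_0\rangle$. For a small parameter $\gamma$, we require

$$
\begin{gathered}
\langle\theta_0(1-\theta_0)\rangle=0,\qquad \langle\theta_0a\rangle=0,\qquad \langle da\rangle=\kappa E,\\
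\langle d(1-\theta_0)\rangle=\langle\theta_0a^2\rangle,\qquad \langle\theta_0a^2\rangle=E/4+\gamma.
\end{gathered} \tag{11}
$$

Divide these equations by $2,2L,2L^3,2L^2,2L^2$, respectively. They become smooth in $(1/L,\delta,\gamma)$ near zero and do not involve $n$. At zero they read

$$
\begin{gathered}
h_1(1-h_1)+8h_2(1-h_2)+2h_3(1-h_3)=0,\\
h_1\rho_1+8h_2\rho_2=0,\qquad \rho_1^3+8\rho_2^3=0,\\
\rho_1^2(1-2h_1)+8\rho_2^2(1-2h_2)=0,\qquad h_1\rho_1^2+8h_2\rho_2^2=6.
\end{gathered}
$$

One solution is $(\rho_1,\rho_2,h_1,h_2,h_3)=(-2,1,1,\frac14,\frac32)$.

Adding twice the fifth equation to the fourth turns the fourth into $\rho_1^2+8\rho_2^2=12$. The Jacobian is then block triangular, with three diagonal blocks:

- the third and fourth equations in $(\rho_1,\rho_2)$, with determinant $288$;
- the second and fifth equations in $(h_1,h_2)$, with determinant $-48$;
- the first equation in $h_3$, with derivative $-4$.

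By the implicit function theorem, (11) has a smooth family of nearby solutions for all small $(1/L,\delta,\gamma)$. For these solutions the base has real coordinates, and $\theta_0>0$ on it. We take $\gamma=\delta^2(3+a_\delta)^2/(2n)$.

**[Step 3: the base produces the model]** Let $F_g(\theta)=n\langle\theta\,\nabla_g\theta\rangle$. For $\theta$ near $\theta_0$, this is the contribution of the base to the equation in (10). It is a quadratic form in $\theta$. We have

$$
\nabla_g\theta_0=g-g_0\theta_0,\qquad \nabla_gd=-(g_0a+g_a)(a+\kappa).
$$

Expand $F_g(\theta_0+td+\omega)$, where $t$ is a scalar and $\omega=\omega_0+\omega_aa+\omega_ff$ is affine. The constant term vanishes by the first two equations of (11). The coefficient of $t$ is

$$
ng_0\langle d(1-\theta_0)-\theta_0a^2\rangle+ng_a\big(\langle da\rangle-\kappa E\big)=0.
$$

Therefore

$$
F_g(\theta_0+td+\omega)=H(g,\omega)-t^2\,\Pi(g)+O\big(|t|\,\|\omega\|+\|\omega\|^2\big), \tag{12}
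$$

where

$$
\begin{aligned}
H(g,\omega)&=n\langle g\omega\rangle-nE\left(g_0\omega_0+\tfrac12g_a\omega_a-\tfrac12g_f\omega_f\right),\\
\Pi(g)&=n\langle d\,(a+\kappa)(g_0a+g_a)\rangle.
\end{aligned}
$$

Identify affine functions with $\mathbb R^3$ through the basis

$$
e_1=\frac{a+3}{a_\delta+3},\qquad e_2=\frac{a_\delta-a}{a_\delta+3},\qquad e_3=\frac f{\sqrt8}.
$$

Then $\omega(q_i)=\nu_i^\top\omega$. By symmetry in $f$, we have $H(e_1,e_3)=H(e_2,e_3)=\Pi(e_3)=0$. Equations (11) also give

$$
\langle d\rangle=2\langle\theta_0a^2\rangle-3a_\delta E=E/2+2\gamma-3a_\delta E. \tag{13}
$$

Hence

$$
H(e_1,e_2)=\frac{n\left[-\langle d\rangle-E\left(3a_\delta-\frac12\right)\right]}{(3+a_\delta)^2}=-\delta^2.
$$

So $H$ has the form (2), with entries continuous in $\delta$.

Now set $\delta=0$ and write $B=\langle1-\theta_0\rangle$. Step 2 gives $B=10+O(1/L)$ and $\langle a\rangle=12L+O(1)$. Equation (13) becomes $\langle a^2\rangle-E/2=3B-2\langle a\rangle$. Substituting into the diagonal entries of $H$ yields

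$$
P=\frac n4\big(\langle a\rangle+3B\big),\qquad Q=\frac n4\big(\langle a\rangle-B\big),\qquad R=\frac n8\left(\langle f^2\rangle+\frac E2\right)\ge3nL^2.
$$

Since $\langle a^4\rangle=48L^4+O(L^3)$, we also have

$$
\Pi(e_1)=n\big(36L^4+O(L^3)\big),\qquad \Pi(e_2)=n\big(12L^4+O(L^3)\big).
$$

For each $\delta$, put $\lambda=\Pi(e_1)/\Pi(e_2)$ and $\tilde d=d/\sqrt{\Pi(e_2)}$. For large $L$, this defines an $n$-stiff family. At $\delta=0$ we have $E-2\langle a^2\rangle=48L+O(1)$, so we can also ensure that, for small $\delta$,

$$
B<11,\qquad E-2\langle a^2\rangle>234. \tag{14}
$$

**[Step 4: placing the probes]** Fix a small $\delta>0$ and a run with $13n-5$ probes. The Jacobian determinant of $(\theta_0,d)$ is $-4f(a+\kappa)$, which is nonzero at every site. For small $\varepsilon$, we can therefore place probe $k$ at a point $x_k$ near $q_{i(k)}$, depending smoothly on $\varepsilon$, such that

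$$
\theta_0(x_k)=-\varepsilon^2o_k,\qquad \tilde d(x_k)=\varepsilon b_k.
$$

The base and the probes make $K$ systems in total.

For a time $\tau$ of the run, consider

$$
\theta=\theta_0+\varepsilon\tau\tilde d+\varepsilon^2\omega,
$$

with $\omega$ near the corresponding state. At each probe, $\theta(x_k)=\varepsilon^2(\ell_k+O(\varepsilon))$ and $\nabla_g\theta(x_k)=g(q_{i(k)})+O(\varepsilon)$. By (12), the equations in (10), divided by $\varepsilon^2$, are

$$
H\omega+\sum_k(\ell_k)_+\nu_{i(k)}-\tau^2(\lambda,1,0)+O(\varepsilon)=0.
$$

No $\ell_k$ vanishes at the state, so the left side is locally smooth in $(\omega,\varepsilon)$, including at $\varepsilon=0$. There its Jacobian in $\omega$ is

$$
H+\sum_{k\text{ active}}\nu_{i(k)}\nu_{i(k)}^\top.
$$

The singular values of $H$ exceed $29n$, while the sum has norm at most $26n$. The implicit function theorem thus gives an exact solution for small $\varepsilon>0$, with the same active probes. One $\varepsilon$ works for all of the finitely many times.

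As $\varepsilon\to0$, the coefficient $c=1-\varepsilon\tau/\sqrt{\Pi(e_2)}$ tends to 1, and both $U$ and $\|u\|^2$ tend to $nE$. The limit of $2\sum_ka_k^2$ is at most $2n\langle a^2\rangle+2\cdot9\cdot13n$. By (14), the inequality in (10) holds for small $\varepsilon$.

Step 1 now gives a unique, certified optimum at the target $1/(1+c)$. These targets increase strictly with $\tau$. Each support consists of the base and the active probes, so the supports are distinct. Moreover,

$$
K-\mathrm{ESS}\ \longrightarrow\ K-nE=nB+13n-5<24n.
$$

Give each probe $k$ its own partner $k'$ among the systems at the origin. Since $u_{k'}\to1$,

$$
\sum_k\chi_ku_ku_{k'}=\varepsilon^2\Big(\sum_k\chi_k(\ell_k)_++O(\varepsilon)\Big). \tag{15}
$$

For small $\varepsilon$, this quantity alternates in sign along the run.

Fix such an $\varepsilon$. Each solution has an invertible Jacobian, its equations are smooth in the positions of the systems, and all the inequalities used are strict. All conclusions therefore survive a small perturbation of the positions. Choose one that makes the totals $a_k+f_k$, and hence the systems, distinct. This proves (a) and (b).

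**[Step 5: the scorers]** Let the humans and each scorer give a system the same score on every segment. For a pair with unequal scores, the exact paired-permutation $p$-value then takes one of two values, according to the sign of the difference. So $|p^H_{kl}-p^m_{kl}|$ is zero when $m$ orders the pair as the humans do, and is a fixed positive constant otherwise.

List the systems so that each probe is next to its partner. Let two scorers $m$ and $m'$ rank the systems by this list, except within the pairs $\{k,k'\}$ with $\chi_k\ne0$. If $\chi_k=1$, let $m$ order that pair as the humans do and let $m'$ reverse it. If $\chi_k=-1$, exchange their roles.

The scorers agree on every other pair. Hence $\mathrm{SPA}(m;w)-\mathrm{SPA}(m';w)$ is a positive multiple of $\sum_k\chi_ku_ku_{k'}$, which alternates in sign by Step 4. This proves (c). ∎

### A.4 Proof of Theorem 5

**[Lower bound]** Take $n$ to be the largest even integer at most $K/C_0$. For large $K$, Theorems 2 and 3 give $\Omega(K^4)$ targets whose unique optima have different supports. No output interval can contain two of them.

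**[Upper bound]** Use the cones of Appendix A.1 with $D=K$, with $I$ equal to the set of all systems, and without the sign condition on $G$. By (F2), there are $N=O(K^4)$ cones, and they can be built in $O(K^4)$ steps. The support $S$ of $v(\theta)$ is constant on each cone.

Let $\psi_k=(1,a_k,f_k,a_k^2,f_k^2)^\top$. The formula defining the value of a cone depends only on $K$, the generators of the cone, and the matrix $\sum_{k\in S}\psi_k\psi_k^\top$. The vectors $\psi_k$ are pairwise nonparallel, so this matrix changes by one term between adjacent full-dimensional cells. A traversal of the cells computes all these matrices in $O(K^4)$ steps. A lower-dimensional cone can use the matrix of any incident full-dimensional cell, since $v(\theta)$ is continuous.

Compute the lower envelope of the $N$ value functions by divide and conquer, breaking ties by a fixed order. By (F3) and (F4), the envelope of any $j\ge2$ of them has $O(j\log^*j)$ intervals. Merging two envelopes takes one bounded-size semialgebraic computation per interval of their common refinement. The total cost is $O(N\log N\log^*N)$.

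Finally, restrict the envelope to the reachable interval, whose endpoints are found by scanning all pairs of systems. On each resulting interval, the selected cone contains an optimum for every target. Any $\theta$ in that cone specifies the required support. ∎
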